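\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\ebar}{\overline{\varepsilon}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\ytil}{\widetilde{y}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[How often a bandit index must be retuned]{On Lai's Upper Confidence Bound without a Horizon:\\ How Often a Bandit Index Must Be Retuned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai's upper confidence bound is computed from the horizon and the rewards of a single arm. When the horizon is unknown, the index has to be retuned at some times $T_1<T_2<\cdots$. For Gaussian bandits we determine exactly which schedules allow optimal regret, over all index rules. The Lai--Robbins bound is attainable if and only if $\log T_{k+1}/\log T_k\to1$. Bayes risk of order $(\log T)^2$ is attainable if and only if this ratio is bounded. Worst-case regret of order $\sqrt T$ is attainable if and only if $T_{k+1}/T_k$ is bounded. In each case Lai's index, tuned to the end of the current stage, succeeds whenever any index does. We also find the optimal rates for an index that is never retuned. They are $T\lambda(T)$ for the worst-case regret and $T\lambda(T)^3$ for the Bayes risk, where $1/\lambda(T)=\log T\cdot\log\log T\cdot\log\log\log T\cdots$. Our worst-case bounds have sharp constants as the number of arms grows.
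\end{abstract}
\maketitle

\section{Introduction}

In the bandit problem of \cite{robbins}, an agent samples one of $K$ populations, or arms, at each time. The regret $R_T$ is the expected shortfall of the first $T$ rewards relative to sampling only the best arm. There are three classical benchmarks, which we recall for Gaussian rewards with unit variance. \cite{lairobbins} showed that a rule whose regret is always subpolynomial must satisfy
\[
\liminf_{T\to\infty}\frac{R_T}{\log T}\ \ge\ C(\mu)=\sum_{a:\Delta_a>0}\frac{2}{\Delta_a},
\]
where $\Delta_a$ is the gap between the best mean and the mean $\mu_a$ of arm $a$. \cite{lai} showed that the optimal Bayes risk under a regular prior is of order $(\log T)^2$. The optimal worst-case regret is of order $\sqrt{KT}$ \citep{acfs,moss}. For fixed $K$ and known $T$, a single index meets all three benchmarks. This paper asks what an index must know about time when $T$ is not known.

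\subsection{Index rules}
An index in the sense of \cite{gittins} is a number computed from the past of one arm, and the arm with the largest index is sampled. The index of an idle arm does not move. Only one index changes at each step, and the order in which two arms are sampled is not affected by the other arms. The Gittins index is optimal for discounted rewards, but it may abandon the best arm forever \citep{brezzilai}, so its undiscounted regret can be linear.

\subsection{Lai's UCB and the horizon}
\cite{lai} showed that an index of this kind can be asymptotically optimal if it is tuned to the horizon. For an arm with $n$ observations and sample mean $\ybar_n$, one version of his upper confidence bound (UCB) is
\[
\ybar_n+\sqrt{2\log_+(T/n)/n},\qquad \log_+x=\max(1,\log x).
\]
\cite{renzhang} proved sharp non-asymptotic regret bounds for this index and for an index with a constant level of exploration. Their proofs condition on the smallest value that the index of the best arm ever takes, and so use the fact that the index does not depend on the current time. They left the anytime case open.

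Without a horizon, one can fix times $T_1<T_2<\cdots$ and use the index for horizon $T_{k+1}$ during the stage $T_k<t\le T_{k+1}$. We call the change of index at $T_k$ a \emph{retuning}. The usual anytime UCB rules \citep{agrawal,acf,cappe,degenne} retune at every step. We want to know how sparse the schedule can be, and whether some other index could make do with a sparser schedule than Lai's.

\subsection{Recent developments}
The closest work is that of \cite{gore}, who studied indices that depend only on the arm's own history and are recomputed only when the arm is sampled. In our terms these are never retuned. By embedding a two-armed problem in a three-armed one, they proved that such a rule cannot have polylogarithmic regret on every instance. They also exhibited rules whose sample sizes are bounded by rates between polylogarithmic and polynomial. Thus some retuning is needed for logarithmic regret. We are not aware of earlier results on how much is needed, or on the optimal worst-case regret and Bayes risk without retuning.

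\cite{besson} analyzed doubling tricks that restart a base algorithm at each $T_k$. They found that geometric schedules preserve square-root regret but not logarithmic regret, and that doubly exponential schedules preserve logarithmic regret up to a constant factor. They asked whether the latter can also preserve square-root regret. Their lower bounds arise because a restart discards data. Lower bounds for batched bandits \citep{perchet,gao} arise because rewards cannot be used within a batch. Neither argument applies here, since an index may use every reward of its arm as soon as it is observed.

\subsection{Our contributions}
We prove lower bounds for arbitrary measurable, randomized and arm-dependent indices. They give the following characterization.
\begin{center}
\medskip
\begin{tabular}{lll}
\hline
Guarantee as $T\to\infty$ & Attainable if and only if & Theorem\\
\hline
$R_T\sim C(\mu)\log T$ for all $\mu$ & $\log T_{k+1}/\log T_k\to1$ & \ref{th-LR}\\
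Bayes risk $O((\log T)^2)$ & $\log T_{k+1}/\log T_k$ is bounded & \ref{th-Bayes}\\
worst-case regret $O(\sqrt T)$ & $T_{k+1}/T_k$ is bounded & \ref{th-minimax}\\
\hline
\end{tabular}
\medskip
\end{center}
Lai's index attains each guarantee on every schedule that permits it. The last two lower bounds hold even if the indices are redesigned at each $T_k$ from the data of all arms. They are also quantitative. For example, with $m$ stages before time $T$, the best worst-case guarantee valid at all $t\le T$ is of order $\sqrt{Kt(\log T)/m}$ when $(\log T)/m$ is large, and the leading constant tends to one as $K\to\infty$.

We then treat indices that are never retuned. Their optimal worst-case regret turns out to be barely sublinear. It is
\[
\frac{a_K\,T}{\log T\cdot\log\log T\cdot\log\log\log T\cdots},\qquad a_K\sim\tfrac12\log K ,
\]
and the optimal Bayes risk has the cube of the same denominator.

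The lower bounds come from transitivity. Within a stage, an index ranks all possible observations of all possible arms in one linear order. Each regret requirement forces certain comparisons in this order, and in a long stage the forced comparisons form a cycle. Several ingredients are classical. The running minimum of an index is the prevailing charge of \cite{weber}. Inequalities for the probabilities of comparisons around a cycle are standard for random utility models \citep{block}. Our changes of measure follow \cite{lairobbins}, and comparing the runs of one index on different instances is also the basis of the argument of \cite{gore}. The upper bounds for Lai's index use standard methods \citep{moss,degenne}. What is new is the lower bounds and the two indices of Section \ref{sec-stationary}.

\subsection{Organization}
Section \ref{sec-main} states the results and Section \ref{sec-proofs} proves them. The lemmas used in the proofs are collected in Section \ref{sec-lemmas}.

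\section{Main results}\label{sec-main}

\subsection{Problem setting}
There are $K\ge2$ arms. The rewards $y_{a,1},y_{a,2},\ldots$ of arm $a$ are $N(\mu_a,1)$, and the arm has a uniform random seed $U_a$. All these variables are independent. Let $\phi_t$ be the arm sampled at time $t$ and $n_{a,t}$ the number of samples from arm $a$ up to time $t$. Let $\ybar_{a,n}=\mu_a+\ebar_{a,n}$ be the mean of its first $n$ rewards. Let $a^*$ be an arm with the largest mean $\mu^*$, and put $\Delta_a=\mu^*-\mu_a$. The regret, worst-case regret and Bayes risk are
\[
R_T(\mu)=\sum_a\Delta_a\E_\mu[n_{a,T}],\qquad
\Rbar_T=\sup_{\mu\in[0,1]^K}R_T(\mu),\qquad
B_T=\int_{[0,1]^K}R_T(\mu)\,d\mu .
\]
A prior density on $[0,1]^K$ bounded away from zero and infinity would change $B_T$ only by a bounded factor.

A \emph{schedule} is a deterministic sequence of integers $0=T_0<T_1<\cdots$. Stage $k$ consists of the times $T_k<t\le T_{k+1}$. We write $T^+$ for the last time in the stage containing $T$, and put
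\[
\gamma=\limsup_{k\to\infty}\frac{\log T_{k+1}}{\log T_k}\in[1,\infty].
\]
An \emph{index rule} with this schedule is given by arbitrary Borel functions $f^{(k)}_{a,n}$, $n\ge0$, with values in $[-\infty,\infty]$. During stage $k$ it samples
\[
\phi_t=\argmax_{1\le a\le K}I^{(k)}_{a,n_{a,t-1}},\qquad I^{(k)}_{a,n}=f^{(k)}_{a,n}(y_{a,1},\ldots,y_{a,n},U_a).
\]
Ties go to the smallest label. Some such convention is needed, since any rule can be described as a way of breaking ties between constant indices. With $T_k=k$ the definition includes the anytime UCB rules and Thompson sampling with independent priors.

A \emph{pooled index rule} is defined in the same way, except that $I^{(k)}_{a,n}$ may also depend on all the seeds and on the whole history of all arms up to time $T_k$. This larger class includes batched rules and restarted index rules. An index rule is \emph{stationary} if $I^{(k)}_{a,n}=I_{a,n}$ does not depend on $k$.

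Our upper bounds for retuned rules use the index
\begin{equation}\label{lai}
I^{(k)}_{a,0}=\infty,\qquad I^{(k)}_{a,n}=\ybar_{a,n}+\sqrt{\frac{\alpha\log_+(T_{k+1}/n)}{n}},\quad n\ge1 .
\end{equation}
For $\alpha=2$ it is Lai's UCB with horizon $T_{k+1}$.

\subsection{Retuning and the Lai--Robbins bound}
The inefficiency of a rule is
\[
\kappa=\sup_{\mu\in\R^K:\,C(\mu)>0}\ \limsup_{T\to\infty}\frac{R_T(\mu)}{C(\mu)\log T}.
\]
Every rule has $\kappa\ge1$, and $\kappa=1$ means that the Lai--Robbins bound is attained everywhere.

\begin{theorem}\label{th-LR}
The rule \eqref{lai} with $\alpha=2$ has $\kappa\le\gamma$. Conversely, if an index rule has $\kappa<\infty$, then its schedule satisfies
\begin{equation}\label{LR-lower}
\gamma\le w^8\big(1+\sqrt{1-w^{-3}}\big)^2,\qquad w=7\kappa-6 .
\end{equation}
In particular, a schedule admits an index rule with $\kappa=1$ if and only if $\gamma=1$, and one with $\kappa<\infty$ if and only if $\gamma<\infty$.
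\end{theorem}

\begin{remark}
Order $\log\log T$ retunings by time $T$ are therefore necessary and sufficient for coming within a constant factor of the Lai--Robbins bound. No constant multiple of $\log\log T$ is enough to attain the bound itself.
\end{remark}

\subsection{Retuning, worst-case regret and Bayes risk}

\begin{theorem}\label{th-minimax}
\textup{(i)} For $\alpha>1$ there is a constant $C_\alpha$ such that the rule \eqref{lai} satisfies
\[
\Rbar_T\le\frac{\sqrt{\alpha KT\log(eKT^+/T)}}{1-\eps}+\frac{C_\alpha K\sqrt T}{\eps}
\qquad\text{for all }T\ge1,\ 0<\eps<1 .
\]
\textup{(ii)} There are constants $c_K>0$ and $\rho_K$ depending only on $K$, with $c_K\to1$ as $K\to\infty$, such that every pooled index rule satisfies
\[
\max_{T_k<t\le T_{k+1}}\frac{\Rbar_t}{\sqrt t}\ \ge\ c_K\sqrt{K\log(T_{k+1}/T_k)}
\]
whenever $k\ge1$ and $T_{k+1}/T_k\ge\rho_K$.

In particular, a schedule admits an index rule, pooled or not, with $\Rbar_T=O(\sqrt T)$ if and only if $\sup_{k\ge1}T_{k+1}/T_k<\infty$.
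\end{theorem}

\begin{corollary}\label{cor-m}
Let $V(T,m)$ be the infimum of $\max_{t\le T}\Rbar_t/\sqrt t$ over all schedules with $T_m=T$ and all index rules, pooled or not. For fixed $K$, as $(\log T)/m\to\infty$,
\[
c_K\le\frac{V(T,m)}{\sqrt{K(\log T)/m}}\le1+o(1).
\]
\end{corollary}

\begin{remark}
Part \textup{(ii)} answers the question of \cite{besson} in the negative for every base algorithm whose index depends only on the horizon and the arm's own rewards, such as Lai's UCB or the index of \cite{moss}. A doubly exponential schedule loses the square-root rate whether or not the data are discarded at restarts.
\end{remark}

\begin{theorem}\label{th-Bayes}
The rule \eqref{lai} with $\alpha\ge2$ satisfies $\limsup_T B_T/(\log T)^2\le C\gamma$, where $C$ depends only on $K$ and $\alpha$. If $\gamma>6$, every pooled index rule satisfies
\[
\limsup_{T\to\infty}B_T/(\log T)^2\ge c\gamma,
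\]
where $c>0$ depends only on $K$. In particular, a schedule admits an index rule, pooled or not, with $B_T=O((\log T)^2)$ if and only if $\gamma<\infty$.
\end{theorem}

\subsection{Regret bounds without retuning}\label{sec-stationary}
Let $\Lambda(x)=x$ for $0\le x\le1$ and $\Lambda(x)=1+\Lambda(\log x)$ for $x>1$. This is the generalized logarithm of \cite{clenshaw}, a continuously differentiable version of $\log^*x$. For $x\ge1$ put
\[
\lambda(x)=x\Lambda'(x)=\frac1{\log x\cdot\log\log x\cdot\log\log\log x\cdots},
\]
where the product runs over the iterated logarithms that exceed one. Let $\ytil_{a,n}$ be the point of $[0,1]$ nearest to $\ybar_{a,n}$. Both indices below have $I_{a,0}=\infty$.

\begin{theorem}\label{th-stat-minimax}
Let $a_K$ be the infimum of $\limsup_T\Rbar_T/(T\lambda(T))$ over all stationary index rules. Then
\[
\frac{\log2}{64}\le a_K\le\frac{\log K}{2},\qquad \lim_{K\to\infty}\frac{a_K}{\log K}=\frac12 .
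\]
For every $\xi>1/2$, the index
\begin{equation}\label{stat-1}
I_{a,n}=\ytil_{a,n}-\xi\Lambda(n)
\end{equation}
has $\Rbar_T\le(\xi+o(1))\,T\lambda(T)\log K$.
\end{theorem}

\begin{theorem}\label{th-stat-Bayes}
The infimum of $\limsup_TB_T/(T\lambda(T)^3)$ over all stationary index rules is positive and finite. The order $T\lambda(T)^3$ is attained by the index
\begin{equation}\label{stat-2}
I_{a,n}=\ytil_{a,n}-2\big\lceil4\Lambda(n)-\ytil_{a,n}\big\rceil .
\end{equation}
\end{theorem}

\begin{remark}
Both lower bounds apply to any rule that samples arm $a$ with probability proportional to a weight $w_{a,n}>0$ computed from its own $n$ rewards. By the embedding of \cite{athreya}, such a rule has the same law as the stationary rule with $I_{a,n}=-\sum_{m=0}^ne_{a,m}/w_{a,m}$, where the $e_{a,m}$ are independent standard exponential variables generated from $U_a$.
\end{remark}

\section{Proofs of regret bounds}\label{sec-proofs}

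We regard each index value as carrying the label of its arm. For a value $x$ of arm $a$ and a value $x'$ of arm $b$, we write $x\succ x'$ if $x>x'$, or if $x=x'$ and $a<b$. This is a strict linear order on labeled values, and the rule samples the arm whose index is first in it. The \emph{count} of an arm at time $t$ is $n_{a,t-1}$.

For the rule \eqref{lai}, put
\[
D_t=\max_{1\le m\le t}\Big(-\ebar_{a^*,m}-\sqrt{\alpha\log_+(t/m)/m}\Big)_+,\qquad b(n)=\sqrt{\alpha\log(eT^+/n)/n}.
\]
The index of $a^*$ at time $t$ is at least $\mu^*-D_t$. Hence, if arm $a$ is sampled with count $n\ge1$ at a time $t\le T$, then
\begin{equation}\label{basic}
\Delta_a\le D_t+\ebar_{a,n}+b(n).
\end{equation}

\subsection{Proof of Theorem \ref{th-LR}}
Let $\alpha=2$ and $0<\eps<\Delta_a/2$. By \eqref{basic},
\[
\E[n_{a,T}]\le1+\sum_t\P\{D_t\ge\eps\}+\sum_n\P\{\ebar_{a,n}\ge\eps\}+\frac{2\log(eT^+)}{(\Delta_a-2\eps)^2}.
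\]
Both series converge, the first by Lemma \ref{lm-deficit}. Since $\limsup_T\log T^+/\log T\le\gamma$, we obtain $\kappa\le\gamma$.

For the converse, take an index rule with $\kappa<\infty$. Fix any $w>7\kappa-6$, so that $w>1$, and put $\delta=\sqrt{1-w^{-3}}$. It suffices to show that $\gamma\le w^8(1+\delta)^2$. We use the four instances with
\[
\mu_1\in\{1+\delta,\,1\},\qquad\mu_2\in\{\delta,\,0\},\qquad\mu_3=\cdots=\mu_K=-h,
\]
where $h$ is a large constant. In each of them put $\Delta=\mu_1-\mu_2$ and $X_t=\Delta^2n_{2,t}/(2\log t)$.

\emph{Step 1: sample sizes.} Since the regret is logarithmic, $n_{1,t}/t\to1$ in probability. Let $0<x<1$. If $\mu_2$ is raised to $\mu_1+\eps$, the event $\{X_t\le x\}$ has probability $O(t^{-1}\log t)$. Apply \eqref{com-2} with $n=\lfloor2x\log t/\Delta^2\rfloor$, $z=(\log t)^{1/4}$ and $\eps$ so small that $x(1+\eps/\Delta)^2<1$. This gives
\begin{equation}\label{X-low}
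\P\{X_t\le x\}\to0\qquad\text{for every }x<1 .
\end{equation}
Moreover $\limsup_t\E[X_t]\le\kappa\Delta C(\mu)/2\le1+(w-1)/7$ if $h$ is large enough. By \eqref{X-low}, $\E[(1-X_t)_+]\to0$. Markov's inequality for $(X_t-1)_+$ now gives
\begin{equation}\label{X-up}
\limsup_{t\to\infty}\P\{X_t\ge w\}\le1/7 .
\end{equation}

\emph{Step 2: two comparisons.} Suppose that $\gamma>g>w^8(1+\delta)^2$, and let $k\to\infty$ through the stages with $T_{k+1}\ge T_k^g$. Put $L=\log T_k$, $t(x)=\lfloor e^{xL}\rfloor$, and
\[
J_1(x)=[e^{xL/w^2},e^{wxL}],\qquad J_2(z)=[2zL/w,\,2wzL],\qquad M_a(\cdot)=\min_{n\in J_a(\cdot)}I^{(k)}_{a,n}.
\]
We claim that in each of the four instances, for fixed $x\in[w^3,g/w^2]$,
\begin{align}
\P\big\{M_1(x)\succ M_2(w^2x/\Delta^2)\big\}&\ge6/7-o(1),\label{link-1}\\
\P\big\{M_2(x/(w\Delta^2))\succ M_1(x)\big\}&\ge5/7-o(1).\label{link-2}
\end{align}

For \eqref{link-1}, let $z=w^2x/\Delta^2$ and $t=t(w^2x)\le T_{k+1}$. By Step 1, with probability at least $6/7-o(1)$,
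\[
n_{1,t}>t/2,\qquad2zL/w\le n_{2,\lfloor t/2\rfloor}\le n_{2,t}<2wzL .
\]
On this event let $s'$ be the last time up to $t$ at which arm 1 is sampled. Then $s'>t/2$, so the count of arm 2 at $s'$ is in $J_2(z)$. For large $k$ we have $J_1(x)\subset[T_k,t/2]$. Hence arm 1 is sampled with each count in $J_1(x)$ during stage $k$ and no later than $s'$. Lemma \ref{lm-order} gives $M_1(x)\succ M_2(z)$.

For \eqref{link-2}, let $z=x/(w\Delta^2)$, $t=t(x/w)$ and $t'=t(wx)\le T_{k+1}$. Apply \eqref{X-up} at $T_k$ and at $t$, and \eqref{X-low} at $t'$. Since $x\ge w^3$, with probability at least $5/7-o(1)$,
\[
n_{2,T_k}<2zL/w,\qquad n_{2,t}<2wzL<n_{2,t'},\qquad n_{1,t}>t/2 .
\]
On this event arm 2 is sampled with each count in $J_2(z)$ during stage $k$, the last time at some $s'\in(t,t']$. The count of arm 1 at $s'$ lies in $[t/2,t']\subset J_1(x)$. Lemma \ref{lm-order} gives $M_2(z)\succ M_1(x)$.

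\emph{Step 3: the cycle.} Take independent versions of the rewards and seed of arm 1 with means $1+\delta$ and $1$, and denote the corresponding minima by $M_1$ and $M_1'$. Likewise take independent versions of arm 2 with means $\delta$ and $0$, with minima $M_2$ and $M_2'$. Each minimum depends on its own arm only, so it is the same random variable in the two instances in which that version appears.

Let $x=w^6(1+\delta)^2$ and $x'=w^3$. Both lie in $[w^3,g/w^2]$. Since $1-\delta^2=w^{-3}$,
\[
w^2x=\frac{x'}{w(1-\delta)^2},\qquad w^2x'=\frac{x}{w(1+\delta)^2}.
\]
Apply \eqref{link-1} and \eqref{link-2} alternately, with the gaps $1$, $1-\delta$, $1$ and $1+\delta$. With probability at least $1/7-o(1)$,
\[
M_1(x)\succ M_2(w^2x)\succ M_1'(x')\succ M_2'(w^2x')\succ M_1(x).
\]
This is impossible, which proves \eqref{LR-lower}.

\subsection{Proof of Theorem \ref{th-minimax}}
(i) The first samples of the $K$ arms cost at most $K$. By \eqref{basic}, every later sample satisfies
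\[
\Delta_a\le(D_t+|\ebar_{a,n}|)/\eps\qquad\text{or}\qquad(1-\eps)\Delta_a\le b(n).
\]
Lemma \ref{lm-deficit} with $1/2<p<\alpha/2$ gives $\E[D_t]=O(t^{-1/2})$, and $\E|\ebar_{a,n}|\le n^{-1/2}$. So the samples of the first kind have expected cost $O(K\sqrt T/\eps)$. If arm $a$ has $N_a\ge1$ samples of the second kind, one of them has count $n\ge N_a$, whence $(1-\eps)\Delta_aN_a\le N_ab(N_a)$. The function $xb(x)$ is concave and increasing on $[0,T^+]$, and $\sum_aN_a\le T$. Thus $\sum_aN_ab(N_a)\le Tb(T/K)$, which proves (i).

(ii) Put
\[
\beta=\lceil\sqrt K\rceil,\qquad q=\beta^{-1/4},\qquad c_K=\frac{(1-q)^4(K-1)}{\sqrt{K(K+\beta)}} .
\]
Then $0<c_K<1$ and $c_K\to1$. Let $S=T_k$ and $L=\log(T_{k+1}/S)$, and suppose that $\Rbar_t\le c_K\sqrt{KLt}$ throughout stage $k$. We derive a contradiction for large $L$. All asymptotics are for fixed $K$ and are uniform in $S$ and in the rule.

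Let $n_0=\lceil SL^4\rceil$, $n_j=\beta^jn_0$ and $u=\sqrt{L/n_0}$. Let $J$ be the largest odd integer with $(K+\beta)n_{J-1}\le T_{k+1}$. Then $J=O(L)$ and $n_0/n_J=O(L^4e^{-L})$. Define
\[
\theta_0=1/2,\qquad\theta_j=\theta_{j-1}+\delta_j,\qquad\delta_j=(1-q)^2q^{j-1}u ,
\]
so that $\theta_J-\theta_0\le(1-q)u$. Since $u\to0$, all the means used below lie in $[0,1]$.

We apply Lemma \ref{lm-cycle} with the following instances. For $j\le J$, arm $a_j$ has mean $\theta_j$ in $\mu^{(j)}$ and all other arms have mean $\theta_{j-1}$. In $\mu^{(J+1)}$, arm $a_0$ has mean $\theta_0$ and all other arms have mean $\theta_J$. Let $\pi_j$ be the average of $\P_{\mu^{(j)}}(E_j)$ over all ordered pairs $(a_0,a_1)$ of distinct arms. Since $(J+1)u\sqrt S=O(L^{-1/2})$,
\begin{equation}\label{sum-pi}
\pi_1+\cdots+\pi_{J+1}\ge1-o(1).
\end{equation}

Let $j\le J$ and fix $a_j$. The instance $\mu^{(j)}$ does not depend on $a_{j-1}$. Let $G$ be the number of choices of $a_{j-1}$ for which $E_j$ occurs, and consider the time
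\[
t=S+n_j+(K-1)n_{j-1}\le(K+\beta)n_{j-1}\le T_{k+1}.
\]
If $a_j$ has received $n_j$ samples in the stage by time $t$, then each of these $G$ arms has received $n_{j-1}$. If not, the inferior arms have received more than $(K-1)n_{j-1}$ samples in total. Hence $\delta_jn_{j-1}\E[G]\le\Rbar_t$. As $\sqrt{L/n_{j-1}}=q^{2(j-1)}u$,
\[
\pi_j\le\frac{c_K\sqrt{KL(K+\beta)n_{j-1}}}{(K-1)\delta_jn_{j-1}}=(1-q)^2q^{j-1}.
\]
Therefore $\pi_1+\cdots+\pi_J\le1-q$.

Now let $t=S+n_J$. On $E_{J+1}$ we have $n_{a_0,t}\le S+n_0$. Raise the mean of $a_0$ in $\mu^{(J+1)}$ by $d=(1-q/2)u$. In the resulting instance $\mu'$, arm $a_0$ is best by at least $qu/2$, so
\[
\P_{\mu'}\{n_{a_0,t}\le S+n_0\}\le\frac{2\sqrt{KLt}}{qu(n_J-n_0)}=O\big(\sqrt{n_0/n_J}\big)=O(L^2e^{-L/2}).
\]
On the other hand, $(S+n_0)d^2/2=(1-q/2)^2L/2+o(1)$. Inequality \eqref{com-2} with $z=L^{1/4}$ gives $\pi_{J+1}=o(1)$. This contradicts \eqref{sum-pi}.

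\subsection{Proof of Corollary \ref{cor-m}}
A pooled index rule remains one when the schedule is refined. After inserting the time $1$ if necessary, $T$ is a product of at most $m$ ratios $T_{k+1}/T_k$ with $k\ge1$. One of them is at least $T^{1/m}$, and Theorem \ref{th-minimax}(ii) gives the lower bound. For the upper bound take $T_k=\lceil T^{k/m}\rceil$ for $k\ge1$, so that $t^+/t\le2T^{1/m}$. Apply Theorem \ref{th-minimax}(i), and then let $\alpha\downarrow1$ and $\eps\downarrow0$.

\subsection{Proof of Theorem \ref{th-Bayes}}
One of the three terms on the right of \eqref{basic} is at least $\Delta_a/3$. By Lemma \ref{lm-deficit} with $p=1$, for $0<\Delta_a\le1$,
\[
\E[n_{a,T}]\le1+\sum_{t\le T}\frac{C}{t\Delta_a^2}+\sum_{n\ge1}e^{-n\Delta_a^2/18}+\frac{9\alpha\log(eT^+)}{\Delta_a^2}\le\frac{C'\log(eT^+)}{\Delta_a^2}.
\]
Under the uniform prior, $\Delta_a$ has density at most one on $(0,1]$. Gaps below $1/T$ cost at most one in total. Thus $B_T\le1+C'K\log(eT^+)\log T$, which gives the upper bound.

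For the lower bound, suppose that $B_t\le A(\log t)^2$ for all large $t$, and fix $6<g<\gamma$. In the rest of the proof $C$ denotes constants depending only on $K$. Let $k\to\infty$ through the stages with $T_{k+1}\ge S^g$, where $S=T_k$, and put $L=\log S$.

Draw $\theta$, $u$ and $\nu$ independently. Here $\theta$ is uniform on $[1/3,1/2]$, $u$ has density $1/(uL)$ on $[S^{-2},S^{-1}]$, and $\nu$ is uniform on $[0,1/3]^{K-2}$. Write $\langle\cdot\rangle$ for the average over these variables. Suppose that $\mu=(\theta+iu,\theta+i'u,\nu)$ with $i,i'\in\{0,\ldots,4\}$ and $|i-i'|=1$. The map $(\theta,u,\nu)\mapsto\mu$ has Jacobian $\pm1$, so for large $t$
\begin{equation}\label{average}
\langle uR_t(\mu)\rangle\le CB_t/L\le CA(\log t)^2/L .
\end{equation}

Apply Lemma \ref{lm-cycle} with $J=3$, $(a_0,a_1)=(1,2)$, $\theta_j=\theta+ju$ and
\[
n_0=\lceil gL/(100u^2)\rceil,\qquad n_1=n_2=S^5,\qquad n_3=\lfloor S^g/2\rfloor .
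\]
Arms $3,\ldots,K$ have means $\nu$ in all four instances. For large $k$ we have $S\le n_0\le S^5$. Put $\pi_j=\P_{\mu^{(j)}}(E_j)$. Since $u\sqrt S\le S^{-1/2}$, the lemma gives
\[
\langle\pi_1\rangle+\langle\pi_2\rangle+\langle\pi_3\rangle+\langle\pi_4\rangle\ge1-o(1).
\]

Let $j\le3$. On $E_j$, at least $n_{j-1}$ of the first $S+n_j+n_{j-1}$ samples come from arms with gap at least $u$. Hence $\pi_j\le uR_t(\mu^{(j)})/(u^2n_{j-1})$ for all $t\ge S+n_j+n_{j-1}$. For $j=1$ take $t=S^6$ and use $u^2n_0\ge gL/100$. For $j=2,3$ take $t=\lfloor S^g\rfloor$ and use $u^2n_{j-1}\ge S$. By \eqref{average},
\[
\langle\pi_1\rangle\le CA/g,\qquad\langle\pi_2\rangle+\langle\pi_3\rangle\le CAg^2L/S=o(1).
\]

On $E_4$ we have $n_{1,t}\le2n_0$ at $t=S+n_3$. Here $\mu^{(4)}=(\theta,\theta+3u,\nu)$. Let $\mu'=(\theta+4u,\theta+3u,\nu)$. By \eqref{com-1}, for large $k$,
\[
\pi_4^2\le e^{32n_0u^2}\,\frac{R_t(\mu')}{u(t-2n_0)}\le S^{g/3}\cdot3S^{4-g}\,uR_t(\mu').
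\]
Since $g>6$, \eqref{average} gives $\langle\pi_4^2\rangle\to0$. We conclude that $CA/g\ge1$. Letting $g\uparrow\gamma$ completes the proof.

\subsection{Proof of Theorem \ref{th-stat-minimax}}\label{pf-stat}
We use Lemma \ref{lm-Lambda} throughout.

\emph{Upper bound.} Let $\eta=(\log T)^{-4}$, so that $\eta=o(\lambda(T)^3)$. Let $\mathcal G$ be the event that, for every arm $a$,
\[
|\ebar_{a,n}|\le1/8\ \text{ for all }n\ge(\log\log T)^2,\qquad|\ebar_{a,n}|\le\eta\ \text{ for all }n\ge(\log T)^9 .
\]
By \eqref{maximal}, $\P(\mathcal G^c)=o(\eta)$. For $\mu\in[0,1]^K$ we have $|\ytil_{a,n}-\mu_a|\le|\ebar_{a,n}|$. At a cost of $O(K\eta T)$, uniformly in $\mu$, we may therefore restrict attention to $\mathcal G$, omit the last sample of each arm, and consider only the arms $a$ with
\begin{equation}\label{relevant}
\Delta_a>2\eta,\qquad n:=n_{a,T}-1\ge\eta T .
\end{equation}
For such an arm $\Lambda(n)=\Lambda(T)-o(1)$. Let $m\ge1$ be the count of $a^*$ at the last time up to $T$ at which $a$ is sampled. For the index \eqref{stat-1},
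\begin{equation}\label{compare}
\xi\big(\Lambda(n)-\Lambda(m)\big)\le\ytil_{a,n}-\ytil_{a^*,m}.
\end{equation}
We use this three times, for large $T$. First, the right side is at most one. Since $1/\xi<2$ and $\Lambda((\log\log T)^2)=\Lambda(T)-2+o(1)$, we get $m\ge(\log\log T)^2$. On $\mathcal G$ the right side is then at most $1/4$. Since $\Lambda((\log T)^9)=\Lambda(T)-1+o(1)$, we get $m\ge(\log T)^9$. The right side of \eqref{compare} is then at most $2\eta-\Delta_a$, so
\[
\Delta_a\le2\eta+\xi\big(\Lambda(T)-\Lambda(n)\big)\le2\eta+\xi\lambda(\eta T)\log(T/n).
\]
Multiply by $n$ and sum over the at most $K-1$ arms in \eqref{relevant}. The entropy of a distribution on $K$ points is at most $\log K$, so $\sum n\log(T/n)\le T\log K$. As $\lambda(\eta T)\sim\lambda(T)$, the upper bound follows.

\emph{Lower bound.} Suppose that a stationary rule has $\Rbar_t\le At\lambda(t)$ for all large $t$. Let $N_a=N_a(v_j)$ be as in Lemma \ref{lm-levels}, and let $j\to\infty$. The law of $N_a$ depends on $\mu$ only through $\theta=\mu_a$, and we denote it by $\P_\theta$. Fix an integer $h\ge2$ and put $\theta_0=1-1/h$. For $0\le\theta\le\theta_0$ define
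\[
Q_a(\theta)=\max\big\{n:\P_\theta\{N_a\ge n\}\ge1/h\big\},\qquad Q(\theta)=\min_aQ_a(\theta).
\]
Then $\P_\theta\{N_a\le Q_a(\theta)\}\ge1-1/h$, and $t_0=Q(\theta_0)\to\infty$.

We first show that $\Lambda(Q(\theta))$ cannot lie far below $\Lambda(t_0)$. Let $n=Q(\theta)=Q_a(\theta)$. Apply \eqref{window} with $t=t_0$, $\mu_a=1$ and all other means equal to $\theta_0$. Either $n>t_0/2$, or $e^{-n}\le32h^2A\lambda(t_0)$. In both cases $n\ge\log\log t_0-O(1)$, uniformly in $\theta$. Hence $\inf_\theta Q(\theta)\to\infty$ and
\begin{equation}\label{range}
\Lambda(t_0)-\inf_\theta\Lambda(Q(\theta))\le2+o(1).
\end{equation}

Next we show that $Q$ must fall quickly as $\theta$ decreases. We claim that for large $j$,
\begin{equation}\label{step}
A\lambda(Q(\theta))/c<\Delta\le\theta\quad\text{implies}\quad Q(\theta-\Delta)\le Q(\theta)/\beta
\end{equation}
in each of the following cases:
\begin{itemize}
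\item[(a)] $h=2$, $\beta=2$, $c=1/16$, and $K$ is arbitrary;
\item[(b)] $h$ is arbitrary, $\beta=(K-1)/(2h^2)$, $c=(1-1/h)^3$, and $K$ is large given $h$.
\end{itemize}
Suppose that the conclusion of \eqref{step} fails. Let $Q=Q(\theta)=Q_b(\theta)$ and $t=hQ$. Give arm $b$ mean $\theta$ and all other arms mean $\theta-\Delta$. Then $N_b\le Q$ with probability at least $1-1/h$. Independently, each other arm has $N_a>Q/\beta$ with probability at least $1/h$.

In case (a), fix $a\ne b$. With probability at least $1/4$ we have $N_b\le Q$ and $N_a>Q/2$. By \eqref{passage}, either $n_{b,t}\le Q$ or $n_{a,t}>Q/2$, so at least $t/4$ samples are inferior.

In case (b), Chebyshev's inequality shows that with probability at least $1-1/h$, at least $(K-1)/(2h)$ inferior arms have $N_a>Q/\beta$. Then $\sum_aN_a\ge t$, and \eqref{passage} gives $n_{b,t}\le N_b$. So with probability at least $(1-1/h)^2$, at least $(1-1/h)t$ samples are inferior.

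In both cases $\Rbar_t\ge c\Delta t>At\lambda(Q)\ge At\lambda(t)$. This contradiction proves \eqref{step}.

Finally, fix $A'>A/c$ and put $\theta_{i+1}=\theta_i-A'\lambda(Q(\theta_i))$ as long as this is nonnegative. By \eqref{step}, $Q(\theta_i)$ decreases by a factor of at least $\beta>1$ at each step. The sequence is therefore finite, and its last term is less than $A'\sup_\theta\lambda(Q(\theta))=o(1)$. By \eqref{Lambda},
\[
\Lambda(Q(\theta_i))-\Lambda(Q(\theta_{i+1}))\ge\lambda(Q(\theta_i))\log\beta=(\theta_i-\theta_{i+1})\frac{\log\beta}{A'} .
\]
Summing over $i$ and using \eqref{range}, we get $\theta_0\log\beta\le2A'$. Thus $A\ge c\,\theta_0(\log\beta)/2$. Case (a) gives $a_K\ge(\log2)/64$. Case (b) gives $\liminf_Ka_K/\log K\ge(1-1/h)^4/2$ for every $h$.

\subsection{Proof of Theorem \ref{th-stat-Bayes}}
\emph{Upper bound.} We keep $\eta$, $\mathcal G$, $n$ and $m$ from Section \ref{pf-stat}, and again consider an arm satisfying \eqref{relevant} on the event $\mathcal G$. Put
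\[
s=\lceil4\Lambda(n)-\ytil_{a,n}\rceil,\qquad s^*=\lceil4\Lambda(m)-\ytil_{a^*,m}\rceil .
\]
For the index \eqref{stat-2} we have $2(s-s^*)\le\ytil_{a,n}-\ytil_{a^*,m}\le1$, so $s\le s^*$. Hence $\Lambda(m)\ge\Lambda(n)-1/2$, and $m\ge(\log T)^9$ for large $T$. As $\Delta_a>2\eta$, it follows that $\ytil_{a,n}<\ytil_{a^*,m}$, and so $s\le s^*-1$. Therefore
\[
4\Lambda(n)-\mu_a-\eta\le s\le4\Lambda(T)-\mu^*+\eta .
\]
Let $z$ be the fractional part of the right side. Since $s$ is an integer,
\[
\Delta_a+z-2\eta\le4\big(\Lambda(T)-\Lambda(n)\big)\le5\lambda(T)\log(T/n).
\]
Thus $n\le2T\exp\{-(\Delta_a+z)/(5\lambda(T))\}$ for large $T$. Under the prior, $(\mu^*,\Delta_a)$ has density at most $K$ on $\{\Delta_a>0\}$, and the map $\mu^*\mapsto z$ preserves Lebesgue measure on $[0,1]$. Integrating $\Delta_an$ and summing over $a$ gives
\[
B_T\le2K^2T(5\lambda(T))^3+O(K\eta T).
\]

\emph{Lower bound.} Suppose that $B_t\le At\lambda(t)^3$ for all large $t$. Below, $c$ and $C$ are positive constants depending only on $K$. Let $N_a=N_a(v_j)$ be as in Lemma \ref{lm-levels}, and let $j\to\infty$. For $a=1,2$ put
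\[
F_a(n)=3\int_{1/3}^{2/3}\P_\theta\{N_a\le n\}\,d\theta,\qquad F=F_1+F_2 .
\]
Let $n_0$ be the least $n$ with $\max(F_1(n),F_2(n))\ge1/4$. It is finite and tends to infinity. Assume that $F_1(n_0)\ge1/4$; the other case is the same with the two arms exchanged.

Integrate \eqref{window} over $\mu_1\in[5/6,1]$, $\mu_2\in[1/3,2/3]$ and $\mu_3,\ldots,\mu_K\in[0,1/3]$. This gives $B_t\ge cte^{-n_0}(1-F_2(t))$ for $t\ge2n_0$. At $t_1=\lceil\exp(e^{n_0})\rceil$ we have $\lambda(t_1)^3\le e^{-3n_0}$, so $F_2(t_1)\to1$. Hence, for large $j$,
\begin{equation}\label{mass}
F(t_1)-F(n_0-1)\ge1/2,\qquad\Lambda(2t_1)-\Lambda(n_0-1)\le3 .
\end{equation}

We now bound the growth of $F$. Let $\{a,b\}=\{1,2\}$ and $1/3\le\mu_a<\mu_b\le2/3$, and let the other means be at most $1/3$. Suppose that $N_b\le2n$ and $N_a>n$. By \eqref{passage}, at least $n$ of the first $3n$ samples then come from arms with gap at least $\mu_b-\mu_a$. Rescaling $[1/3,2/3]$ to $[0,1]$, we obtain
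\[
B_{3n}\ge cn\int_0^1\!\!\int_0^1(x-y)_+f(x)g(y)\,dx\,dy,
\]
where $0\le f,g\le1$, $\int f=F_b(2n)$ and $\int g=1-F_a(n)$. The kernel is nondecreasing in $x$ and nonincreasing in $y$. So the integral does not increase when we replace $f$ by the indicator of $[0,F_b(2n)]$ and then $g$ by the indicator of $[F_a(n),1]$. It then equals $(F_b(2n)-F_a(n))_+^3/6$.

The two choices of $(a,b)$ give differences $F_b(2n)-F_a(n)$ that add up to $F(2n)-F(n)$. Hence $B_{3n}\ge cn(F(2n)-F(n))^3$. By \eqref{Lambda}, for all large $n$,
\[
F(2n)-F(n)\le CA^{1/3}\big(\Lambda(2n)-\Lambda(n)\big).
\]
Sum over $n=2^i(n_0-1)<t_1$, $i\ge0$. By \eqref{mass}, $1/2\le3CA^{1/3}$. So $A$ is bounded below by a positive constant depending only on $K$.

\section{Technical lemmas}\label{sec-lemmas}

The first two lemmas express the transitivity of an index within a stage.

\begin{lemma}\label{lm-order}
Suppose that a pooled index rule samples arm $a$ at times $s\le s'$ of the same stage, and let $b\ne a$. If $x$ is the index of $a$ at time $s$ and $x'$ is the index of $b$ at time $s'$, then $x\succ x'$.
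\end{lemma}

\begin{proof}
The claim is clear for $s'=s$. It therefore suffices to show that the index of $b$ does not increase between consecutive times $r<r'$ of the stage at which $a$ is sampled. If $b$ is not sampled in between, its index is unchanged. Otherwise consider the first time in $(r,r')$ at which $b$ is sampled. At that time $b$ still has its index of time $r$, and $a$ already has its index of time $r'$. So the index of $b$ at $r$ precedes the index of $a$ at $r'$ in the order $\succ$, and the latter precedes the index of $b$ at $r'$.
\end{proof}

\begin{lemma}\label{lm-cycle}
Consider stage $k$ of a pooled index rule, and put $S=T_k$. Let $J$ be odd and read subscripts modulo $J+1$. Let $a_0,\ldots,a_J$ alternate between two distinct arms. Let $\theta_0,\ldots,\theta_J$ be real numbers and $n_0,\ldots,n_J$ positive integers. For $1\le j\le J+1$, let $\mu^{(j)}$ be an instance in which $a_{j-1}$ and $a_j$ have means $\theta_{j-1}$ and $\theta_j$. Let $E_j$ be the event that, for all $t$ in stage $k$,
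\[
n_{a_j,t}-n_{a_j,S}\ge n_j\quad\text{implies}\quad n_{a_{j-1},t}-n_{a_{j-1},S}\ge n_{j-1}.
\]
If $\|\mu^{(j)}-\mu^{(1)}\|_\infty\le d$ for all $j$, then
\[
\sum_{j=1}^{J+1}\P_{\mu^{(j)}}(E_j)\ge1-(J+1)d\sqrt S .
\]
\end{lemma}

\begin{proof}
Let $H$ consist of the seeds and the history up to time $S$. Under any $\mu$, the rewards of arm $a$ not yet observed at time $S$ form an i.i.d.\ $N(\mu_a,1)$ sequence. These $K$ sequences are independent of each other and of $H$. During the stage, the index of an arm is a function of $H$ and of its own new rewards.

Draw $H$ under $\mu^{(1)}$. Independently, for each $j$, draw an i.i.d.\ $N(\theta_j,1)$ sequence. Let $Z_j$ be the smallest of the indices that arm $a_j$ would have, given $H$, after $0,1,\ldots,n_j-1$ new rewards from the $j$-th sequence. Neighboring $Z_j$ carry different labels, and $Z_j\succ Z_{j-1}$ cannot hold all the way around the cycle. Hence
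\[
\sum_{j=1}^{J+1}\P\{Z_{j-1}\succ Z_j\}\ge1 .
\]
The Kullback--Leibler divergence between the laws of $H$ under $\mu^{(1)}$ and $\mu^{(j)}$ is at most $Sd^2/2$. By Pinsker's inequality, drawing $H$ under $\mu^{(j)}$ instead changes the $j$-th probability by at most $d\sqrt S$. After this change, $(Z_{j-1},Z_j)$ has the law of the corresponding pair of minima in an actual run under $\mu^{(j)}$.

It remains to show that in such a run $Z_{j-1}\succ Z_j$ implies $E_j$. If $E_j$ fails, arm $a_j$ receives its $n_j$-th sample of the stage at a time $s'$ when $a_{j-1}$ has received fewer than $n_{j-1}$. The index of $a_{j-1}$ at $s'$ is then at least $Z_{j-1}$, and $a_j$ was sampled with index $Z_j$ at some $s\le s'$ in the stage. Lemma \ref{lm-order} gives $Z_j\succ Z_{j-1}$.
\end{proof}

The next two lemmas are standard. We write $\Phi$ for the standard normal distribution function.

\begin{lemma}\label{lm-com}
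Let $\mu$ and $\mu'$ differ only in coordinate $a$, with $|\mu_a-\mu_a'|=d$. Let $E$ be an event determined by the seeds, the first $n$ rewards of arm $a$, and the rewards of the other arms. Then for all $z\ge0$,
\begin{align}
\P_\mu(E)^2&\le e^{nd^2}\,\P_{\mu'}(E),\label{com-1}\\
\P_\mu(E)&\le e^{nd^2/2+zd\sqrt n}\,\P_{\mu'}(E)+\Phi(-z).\label{com-2}
\end{align}
This applies to the events $\{n_{a,t}\le n\}$ and $\{\sup_tn_{a,t}\le n\}$.
\end{lemma}

\begin{proof}
Let $\ell$ be the likelihood ratio of $\mu$ to $\mu'$ for the first $n$ rewards of arm $a$, so that $\P_\mu(E)=\E_{\mu'}[\ell\,1_E]$. Since $\E_{\mu'}[\ell^2]=e^{nd^2}$, the Cauchy--Schwarz inequality gives \eqref{com-1}. Under $\mu$, $\log\ell\sim N(nd^2/2,nd^2)$. Splitting according to whether $\log\ell\le nd^2/2+zd\sqrt n$ gives \eqref{com-2}. The last statement holds because the decision to take sample $n+1$ from arm $a$ is made before that reward is seen.
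\end{proof}

Ville's inequality for the martingale $\exp(\pm xm\ebar_{a,m}-mx^2/2)$ gives, for either sign,
\begin{equation}\label{maximal}
\P\{\pm\ebar_{a,m}\ge x\text{ for some }m\ge s\}\le e^{-sx^2/2},\qquad x>0 .
\end{equation}

\begin{lemma}\label{lm-deficit}
If $0<p<\alpha/2$, or if $\alpha=2$ and $p=1$, then $\P\{D_t\ge x\}\le C(tx^2)^{-p}$ for all $t\ge1$ and $x>0$, where $C$ depends only on $\alpha$ and $p$. If $\alpha=2$, then also $\sum_t\P\{D_t\ge x\}<\infty$ for every $x>0$.
\end{lemma}

\begin{proof}
Let $p<\alpha/2$ and $r=\alpha/(2p)>1$. For $s\le m<rs$ we have $\alpha\log_+(t/m)/m\ge2p\log_+(t/(rs))/s$. By \eqref{maximal}, these $m$ contribute at most
\[
(rs/t)^pe^{-sx^2/2}=r^p(tx^2)^{-p}(sx^2)^pe^{-sx^2/2}
\]
to $\P\{D_t\ge x\}$. The sum of $(sx^2)^pe^{-sx^2/2}$ over $s=1,r,r^2,\ldots$ is bounded uniformly in $x$.

The case $\alpha=2$, $p=1$ follows from Lemma 11 of \cite{renzhang}. It states that a standard Brownian motion $W$ satisfies
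\[
\P\bigg\{\sup_{0<s\le t}\frac{|W(s)|}{\sqrt{2s\log_+(t/s)}+sx}\ge1\bigg\}\le\frac{1.7068}{tx^2}.
\]

For the last claim, note that $\log t\le\log_+(t/m)+m-1\le m\log_+(t/m)$. The union bound gives
\[
\P\{D_t\ge x\}\le\sum_{m\ge1}e^{-(\sqrt{2\log_+(t/m)}+x\sqrt m)^2/2}\le\frac{e^{-x\sqrt{2\log t}}}{t}\sum_{m\ge1}me^{-mx^2/2},
\]
which is summable in $t$.
\end{proof}

For a stationary rule and a level $v$, let $N_a(v)=\inf\{n\ge0:I_{a,n}\le v\}$. This is a stopping time for the rewards and seed of arm $a$. In particular $N_1(v),\ldots,N_K(v)$ are independent.

\begin{lemma}\label{lm-levels}
Consider a stationary index rule.

\textup{(i)} For every level $v$, with $N_a=N_a(v)$,
\begin{equation}\label{passage}
n_{a,t}\le N_a\ \text{for all $a$ if }t\le\sum_bN_b,\qquad n_{a,t}\ge N_a\ \text{for all $a$ if }t\ge\sum_bN_b .
\end{equation}

\textup{(ii)} Suppose that $\P_\theta\{N_a\le n\}\ge1/4$ for some $\theta\in[0,1]$. If $\mu\in[0,1]^K$ and $\mu_a$ exceeds all other means by at least $\eps$, then for $b\ne a$ and $t\ge2n$,
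\begin{equation}\label{window}
R_t(\mu)\ge\frac{\eps\,te^{-n}}{32}\,\P_{\mu_b}\{N_b\ge t\}.
\end{equation}

\textup{(iii)} If $\Rbar_T=o(T)$, there are deterministic levels $v_j$ such that, for every $\mu\in[0,1)^K$, almost surely each $N_a(v_j)$ is finite and tends to infinity with $j$. If $B_T=o(T)$, the same holds for almost every $\mu\in[0,1]^K$.
\end{lemma}

\begin{proof}
(i) An arm $a$ with count $N_a$ has index at most $v$, and an arm $b$ with count below $N_b$ has index above $v$. So no arm passes $N_a$ until every arm $b$ has reached $N_b$.

(ii) By \eqref{com-1}, $\P_{\mu_a}\{N_a\le n\}\ge e^{-n}/16$. If also $N_b\ge t$, then $n_{a,t}\le n\le t/2$ by (i). The two events are independent.

(iii) We first show that every arm is sampled infinitely often. Suppose that $\P_\mu\{\sup_tn_{a,t}\le n\}>0$ for some $\mu\in[0,1)^K$. By \eqref{com-1}, this remains true whatever the value of $\mu_a$. So $\liminf_TR_T/T>0$ for all values of $\mu_a$ that make $a$ the unique best arm. This contradicts $\Rbar_T=o(T)$. If it happens for a set of $\mu$ of positive measure, it contradicts $B_T=o(T)$, by Fubini's theorem and Fatou's lemma.

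Now suppose that every arm is sampled infinitely often, and let $a\ne b$. Arm $a$ is sampled with each of its index values $x$, and then $x\succ x'$, where $x'$ is the current index of $b$. Later $b$ is sampled with index $x'$, and then $x'\succ x''$, where $x''$ is the current index of $a$. Thus $x\ge x'$ and $x>x''$. It follows that the infima $\inf_nI_{a,n}$ coincide for all arms and are not attained.

These infima are independent, so they are almost surely equal to a constant $v_\infty<\infty$. The constant is determined by $\mu_1$ alone and also by $\mu_2$ alone, so it does not depend on $\mu$. In the Bayes case we apply the same argument with $\mu$ drawn from the prior, under which the arms are still independent. Any sequence $v_j>v_\infty$ decreasing to $v_\infty$ has the required properties.
\end{proof}

\begin{lemma}\label{lm-Lambda}
The function $\lambda$ is nonincreasing, $\lambda(x)\le1/\log x$ for $x>1$, and
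\begin{equation}\label{Lambda}
\lambda(y)\log(y/x)\le\Lambda(y)-\Lambda(x)\le\lambda(x)\log(y/x),\qquad1\le x\le y .
\end{equation}
As $x\to\infty$, we have $\lambda(x)=(\log x)^{-1+o(1)}$ and $\Lambda(x^c)=\Lambda(x)+o(1)$ for fixed $c\ge1$. Moreover $\lambda(y)\sim\lambda(x)$ whenever $\log y\sim\log x$.
\end{lemma}

\begin{proof}
The first two statements are clear from the product formula, and \eqref{Lambda} follows from $\Lambda(y)-\Lambda(x)=\int_x^y\lambda(s)\,ds/s$. By \eqref{Lambda},
\[
\Lambda(x^c)-\Lambda(x)=\Lambda(c\log x)-\Lambda(\log x)\to0 .
\]
The function $P(u)=1/\lambda(e^u)=u\log u\log\log u\cdots$ is continuous and piecewise smooth, with
\[
\frac{uP'(u)}{P(u)}=1+\frac1{\log u}+\frac1{\log u\log\log u}+\cdots .
\]
For large $u$ there are at most $\Lambda(u)\le2+\log\log u$ terms, so the sum tends to one. Hence $P$ is regularly varying with index one, which gives the remaining two statements.
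\end{proof}

\section{Conclusion}

An index needs to know the elapsed time to within a bounded factor to have square-root worst-case regret. It needs the logarithm of the time to within a bounded factor to have Bayes risk of Lai's order, and to within a factor $1+o(1)$ to attain the Lai--Robbins bound. Lai's UCB needs no more than this in any of the three cases. With no information about time, the worst-case regret and the Bayes risk are linear up to logarithmic factors.

Some questions remain. Theorem \ref{th-LR} places the best inefficiency between a multiple of $\gamma^{1/8}$ and $\gamma$ but does not determine it, and it does not cover pooled rules. The constants in Theorems \ref{th-minimax} and \ref{th-stat-minimax} are shown to be sharp only as $K\to\infty$. We have not treated other reward families, or retuning times that depend on the data.

\end{document}
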